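\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,enumerate}

\newcommand\R{{\mathbf{R}}}
\newcommand\C{{\mathbf{C}}}
\newcommand\Z{{\mathbf{Z}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\eps{\varepsilon}
\newcommand\Sl{\mathbf{Sl}}
\newcommand\CA{{\mathcal A}}
\newcommand\CC{{\mathcal C}}
\newcommand\CG{{\mathcal G}}
\newcommand\CR{{\mathcal R}}
\newcommand\CX{{\mathcal X}}
\newcommand\CZ{{\mathcal Z}}
\newcommand\dist{\operatorname{dist}}
\newcommand\diag{\operatorname{diag}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{problem}[subsection]{Problem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{example}[subsection]{Example}
\newtheorem{claim}[subsection]{Claim}

\title[The Anderson model with sparse disorder]{Anti-concentration and localization for the half-line Anderson model with sparse disorder}
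\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discrete Schr\"odinger operators on the half-line whose bounded potential is independent and uniformly non-degenerate on a sparse set of sites, and deterministic but arbitrary elsewhere. If the gaps between random sites near $n$ are at most $\exp((\log n)^\beta)$ for some $\beta<1$, then the spectrum is almost surely pure point, with no regularity assumption on the distributions. Gaps as long as $n^{1-\eps}$ are allowed if one distribution has a density. They are not allowed in general: when the values $\pm10$ are placed at the sites $j^A$, with $A$ a large integer, we construct a bounded background for which every choice of signs gives purely singular continuous spectrum on an interval.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Let $V_1,V_2,\dots$ be independent real random variables with $|V_n|\le U$. Let $x_1<x_2<\dots$ be positive integers, called the {\it active sites}, such that
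\begin{equation}\label{eqn:gamma}
\P\big(|V_{x_j}-V'_{x_j}|\ge\gamma\big)\ge\gamma\quad\mbox{for all } j,
\end{equation}
where $\gamma>0$ is fixed and $V'$ is an independent copy of $V$. At the other sites the $V_n$ are deterministic and otherwise arbitrary; we call them the {\it background}. These assumptions are in force throughout. We consider the operator on $\ell^2(\{1,2,\dots\})$ given by
$$(H\psi)(n)=\psi(n+1)+\psi(n-1)+V_n\psi(n),\qquad \psi(0)=0.$$
The solutions of $H\psi=E\psi$ are governed by the inhomogeneous random walk in $\Sl_2(\R)$
$$T_{a,b}:=g_b\cdots g_{a+1},\qquad g_n:=\begin{pmatrix}E-V_n&-1\\1&0\end{pmatrix},$$
which sends $(\psi(a+1),\psi(a))$ to $(\psi(b+1),\psi(b))$.

When all sites are active, localization is due to Kunz and Souillard \cite{KS} for distributions with densities, and to Carmona, Klein and Martinelli \cite{CKM} for identical singular distributions (see also \cite{SVW}, and \cite{Hu} for heavy tails). Gorodetski and Kleptsyn \cite{GK} removed the stationarity assumption.

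\begin{theorem}[localization for dense disorder]\label{theorem:GK}
Assume that every site is active. Then the analogous operator on $\ell^2(\Z)$ almost surely has pure point spectrum, with exponentially decaying eigenfunctions.
\end{theorem}

Thus for dense disorder the regularity of the distributions affects the proof but not the answer. We ask how sparse the disorder can be before this changes.

\subsection{Sparse results}
Nguyen \cite{Ng} considered the walk $T_{0,n}$ when only one step in every $n^{1-\eps}$ has to be random. For an infinite sequence we phrase this as
\begin{equation}\label{eqn:sparse}
x_{j+1}-x_j\le x_j^{1-\eps}\quad\mbox{for all large } j,
\end{equation}
where $0<\eps<1$. As an application of non-abelian inverse Littlewood-Offord theory, he stated that $\sup_g\P(T_{0,n}=g)=n^{-\omega(1)}$ at each energy, and suggested that the truth may be sub-exponential or smaller. Some energies have to be excluded from this statement.

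\begin{example}\label{example:resonance}
Let $E=0$, let $V_n=0$ for odd $n$, and let $V_n=\pm1$ with equal probability for even $n$. Then $g_{2j}g_{2j-1}=-\left(\begin{smallmatrix}1&-V_{2j}\\0&1\end{smallmatrix}\right)$, so the concentration probability of $T_{0,2n}$ has order $n^{-1/2}$.
\end{example}

The obstruction is measured by the deterministic polynomials
$$S_j(E):=\det\big(E-H_{(x_j,x_{j+1})}\big).$$
Here $H_I$ is the restriction of $H$ to the integers in $I$, and an empty determinant equals one. Informally, $E$ is {\it resonant} for the $j$-th gap if $S_j(E)$ is small. Away from resonances, the $L^2$ method of Shubin, Vakilian and Wolff \cite{SVW} confirms Nguyen's suggestion.

\begin{theorem}[small ball bound]\label{theorem:ball}
There is $c=c(\gamma)>0$ such that for all $E\in\R$, $h_1,h_2\in\Sl_2(\R)$, $t\ge1$ and $a<b$,
$$\P\big(\|h_1T_{a,b}h_2\|\le t\big)\le t\exp\Big(-c\sum_{a<x_j<x_{j+1}\le b}\min\{1,S_j(E)^2\}\Big).$$
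If \eqref{eqn:sparse} holds and $0<\alpha<\eps$, then for Lebesgue almost every $E$ we have $\sup_g\P(T_{0,n}=g)\le\exp(-n^\alpha)$ for all large $n$.
\end{theorem}

For exact coincidences, the recent inequality of Becker and Breuillard \cite{BB} gives exponential bounds as soon as the $S_j(E)$ are non-zero, but here we need small balls. Combining Theorem \ref{theorem:ball} with spectral averaging \cite{SW} gives the expected consequence.

\begin{theorem}[localization with one density]\label{theorem:density}
Assume \eqref{eqn:sparse}, and assume that one of the $V_{x_j}$ has an absolutely continuous distribution. Then $H$ almost surely has pure point spectrum.
\end{theorem}

Without a density, one has to decide whether the spectral measure can live on the resonant energies. In random word and block factor models \cite{DSS,DGK} there are only finitely many exceptional energies, so they carry no continuous spectrum. Here the resonances are dictated by the background and may move from scale to scale, and uncountably many energies can be exceptional. The work on trimmed Anderson models \cite{ES,RM} concerns strong disorder or spectral edges, and does not address this question. Our two main results show that the answer depends on the size of the gaps.

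\begin{theorem}[localization for arbitrary distributions]\label{theorem:main:loc}
Assume that for some $0<\beta<1$,
\begin{equation}\label{eqn:beta}
x_{j+1}-x_j\le\exp\big((\log x_j)^\beta\big)\quad\mbox{for all large } j.
\end{equation}
Then almost surely $H$ has pure point spectrum, and every eigenfunction whose eigenvalue is not a zero of one of the $S_j$ is $O(\exp(-n^\alpha))$ for each $\alpha<1$.
\end{theorem}

To our knowledge, with an arbitrary bounded background this is new even for Bernoulli distributions and bounded gaps.

\begin{theorem}[failure of localization for Bernoulli disorder]\label{theorem:main:sc}
There is an absolute constant $A_0$ with the following property. Assume that $x_{j+1}-x_j\ge j^{A_0}$ for all large $j$. Then there is a background, bounded by $10$, such that for every choice of the values $V_{x_j}\in\{-10,10\}$ the spectrum of $H$ contains $I_0:=[1.8,1.9]$ and is purely singular continuous there.
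\end{theorem}

For an integer $A\ge A_0+1$, the sites $x_j=j^A$ satisfy both this hypothesis and \eqref{eqn:sparse}. We thus obtain an Anderson-Bernoulli model with about $n^{1/A}$ random sites in $[1,n]$ which is never localized, but which is almost surely localized once a single one of its distributions is smoothed. With just one active site, such a discrepancy is known from the work of Gordon \cite{Go} and of del Rio, Makarov and Simon \cite{DMS} on rank one perturbations. What is new is that it survives a polynomial amount of randomness.

The gaps in this example are at most $\exp((1-\eps)\log n)$, so the range $\beta<1$ in Theorem \ref{theorem:main:loc} cannot be enlarged. Our method does not settle the following intermediate case.

\begin{problem}
Can localization fail for Bernoulli disorder on a bounded background when $x_{j+1}-x_j\le x_j^\theta$, with $\theta>0$ arbitrarily small?
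\end{problem}

\subsection{Method of proof}
Let $\mu$ be the spectral measure of $H$ at the cyclic vector $\delta_1$. The proof of Theorem \ref{theorem:main:loc} has three steps.

\begin{enumerate}
\item We bound the expected mass that $\mu$ gives to a short interval, in a way that remains useful at very resonant energies. If the walk spreads out, we find distant pairs of active sites which are not resonant. If it does not, we obtain anti-concentration at many small scales from iterated commutators, as in the Solovay-Kitaev construction \cite{DN}, and insert them into the averaging argument of Coulhon and Saloff-Coste \cite{CS}.
\vskip .1in
\item This bound depends on the distance from $E$ to the zeros of the early $S_j$, and it keeps a typical $E$ away from the zeros of much later ones. Iterating, we obtain a modulus of continuity which is almost H\"older.
\vskip .1in
\item We use that modulus in place of spectral averaging.
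\end{enumerate}

For Theorem \ref{theorem:main:sc} we alternate two kinds of regions. A long barrier confines the possible eigenvalues, for all choices of signs at once, to a set of very small dimension. In the much longer region that follows, each active site is surrounded by a {\it screen}, a weak potential that makes the site nearly invisible on this set. Weak potentials tuned to prescribed energies are classical (see \cite{Na}). Our energies are not separated from one another, and we build the screens from orthogonal polynomials on the unit circle.

{\bf Notation.} The letters $C,c$ denote positive constants which may depend on $U,\gamma$ and may change from line to line. We write $|B|$ for Lebesgue measure, $\#B$ for cardinality, and $e_1=(1,0)$. A {\it solution} is any sequence satisfying $\psi(n+1)+\psi(n-1)+V_n\psi(n)=E\psi(n)$, and $u=u(\cdot\,;E)$ is the solution with $u(0)=0$, $u(1)=1$. The spectral measure at $\delta_n$ is $u(n;E)^2d\mu(E)$. As it has mass one, $u(n)=O_E(n)$ for $\mu$-almost every $E$.

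Theorems \ref{theorem:ball} and \ref{theorem:density} are proved in Sections \ref{section:ball} and \ref{section:density}. The three steps above occupy Sections \ref{section:1}, \ref{section:2} and \ref{section:3}. Sections \ref{section:screen} and \ref{section:sc}, which can be read independently of the others, prove Theorem \ref{theorem:main:sc}.

\section{The small ball bound}\label{section:ball}

Let $X_+=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, let $X_-$ be its transpose, and put $Y_\pm(t)=I+tX_\pm$. With $w_0=X_--X_+$ we have
$$g_n=Y_+(E-V_n)w_0=w_0Y_-(V_n-E).$$
Let $S(x,\cdot)$ be the solution with values $0,1$ at $x,x+1$. For $y>x$, the number $S(x,y)$ is the upper left entry of $T_{x,y-1}$, and so it depends only on the potential strictly between $x$ and $y$. Note that $S_j=S(x_j,x_{j+1})$.

Suppose that $\lambda:=|S(x,y)|\neq0$. Then $T_{x,y-1}=\pm Y_-(r')\diag(\lambda,\lambda^{-1})Y_+(r)$, where $|r|\le\|T_{x,y-1}\|/\lambda$. Splitting the diagonal matrix into two equal factors and moving them outwards, we get
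\begin{equation}\label{eqn:normal}
T_{x-1,y}=h'\,Y_-(\lambda V_y)Y_+(-\lambda V_x)\,h,\qquad h=\diag(\lambda^{1/2},\lambda^{-1/2})Y_+(r+E)w_0,
\end{equation}
where $h,h'\in\Sl_2(\R)$ do not depend on $V_x,V_y$.

Let $\pi(g)f=f\circ g^{-1}$ be the unitary action of $\Sl_2(\R)$ on $L^2(\R^2)$.

\begin{lemma}\label{lemma:gap}
Let $x<y$ be active, let $\lambda>0$ and $f_0\in L^2(\R^2)$, and put
$$f_1=\E\pi(Y_+(-\lambda V_x))f_0,\quad f_2=\E\pi(Y_-(\lambda V_y))f_1,\quad \Delta=\|f_0\|^2-\|f_2\|^2.$$
\begin{enumerate}[(i)]
\item There are $s,t\in[\gamma,2U]$ such that every word $w$ of length $\ell$ in $Y_+(\lambda s)$, $Y_-(\lambda t)$ and their inverses satisfies $\|\pi(w)f_1-f_1\|^2\le2\ell^2\Delta/\gamma$.
\item $\Delta\ge c(\gamma)\min\{1,\lambda^2\}\|f_1\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:gap})
Computing a variance gives
$$\|f_0\|^2-\|f_1\|^2=\tfrac12\E\big\|\pi\big(Y_+(\lambda(V_x-V'_x))\big)f_0-f_0\big\|^2.$$
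The right side does not increase if $f_0$ is replaced by $f_1$, because the contraction $f_0\mapsto f_1$ commutes with all $\pi(Y_+(\cdot))$. By \eqref{eqn:gamma}, some $s\in[\gamma,2U]$ therefore has $\|\pi(Y_+(\lambda s))f_1-f_1\|^2\le2\Delta/\gamma$. The same identity for $\|f_1\|^2-\|f_2\|^2$ produces $t$, and (i) follows by the triangle inequality.

For (ii), one of the cones $\{|v_1|<|v_2|\}$ and $\{|v_2|<|v_1|\}$ carries at least half of $\|f_1\|^2$. By symmetry assume it is the first, $\CC$. Let $w=Y_+(\lambda s)^q$ with $q=\lceil2/(\gamma\lambda)\rceil$. The cones $w^i\CC$, $1\le i\le8$, are disjoint, so one of them carries at most an eighth of $\|f_1\|^2$. For this $i$ we have $\|\pi(w^i)f_1-f_1\|\ge\|f_1\|/3$. Now apply (i).
\end{proof}

As $\|f_2\|\le\|f_1\|$, part (ii) and \eqref{eqn:normal} show that if the potential strictly between two active sites $x<y$ is frozen, then
\begin{equation}\label{eqn:gap}
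\|\E\pi(T_{x-1,y})\|\le\exp\big(-c\min\{1,S(x,y)^2\}\big).
\end{equation}

We next record two facts about $S_j$. For a non-empty gap, $1/S_j(E)$ is up to sign a corner entry of $(H_{(x_j,x_{j+1})}-E)^{-1}$. It thus has the form $\sum_ar_a/(E-E_a)$, where the $E_a$ are the zeros of $S_j$ and $\sum|r_a|\le1$. Hence, for every gap,
\begin{equation}\label{eqn:dist}
|S_j(E)|\ge\min\big\{1,\dist(E,S_j^{-1}(0))\big\}.
\end{equation}
Moreover, the weak type inequality of Boole and Loomis \cite{Lo} for such sums gives $|\{E:|S_j(E)|<s\}|\le Cs$ for $0<s\le1$.

Assume now \eqref{eqn:sparse}, fix $0<\alpha<\eps$, and put $\delta=(\eps-\alpha)/3$. From here on $N$ is a large power of two. Each of the {\it windows} $(N,2N]$ and $(4N,5N]$ contains at least $cN^\eps$ pairs $x_j,x_{j+1}$. Let $\CR_N$ be the set of $E$ for which, in one of the two windows, at least half of these pairs have $|S_j(E)|<N^{-\delta}$. By Markov's inequality,
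\begin{equation}\label{eqn:RN}
|\CR_N|\le CN^{-\delta}.
\end{equation}
For $E\notin\CR_N$, the sum of $\min\{1,S_j(E)^2\}$ over either window is at least $cN^{\eps-2\delta}=cN^{\alpha+\delta}$.

\begin{proof}(of Theorem \ref{theorem:ball})
Apply \eqref{eqn:gap} to the pairs $x_j,x_{j+1}$ with $j$ even, or to those with $j$ odd, whichever is better. This bounds $\|\E\pi(h_1T_{a,b}h_2)\|$ by the exponential in the statement. Let $B$ be the unit disc. If $\|g\|\le t$ then $gB\subset tB$, and so
$$\P(\|h_1T_{a,b}h_2\|\le t)|B|\le\big\langle\E\pi(h_1T_{a,b}h_2)1_B,1_{tB}\big\rangle\le t|B|\,\|\E\pi(h_1T_{a,b}h_2)\|.$$
By \eqref{eqn:RN}, almost every $E$ lies in only finitely many $\CR_N$. The last assertion follows on taking $t=1$, $h_1=g^{-1}$, $h_2=I$ and $2N\le n<4N$.
\end{proof}

\section{Proof of Theorem \ref{theorem:density}}\label{section:density}

We keep \eqref{eqn:sparse} and the notation above. The next lemma will also be used for Theorem \ref{theorem:main:loc}.

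\begin{lemma}\label{lemma:X}
There are random sets $\CX_N\subset\R$ with the following properties.
\begin{enumerate}[(i)]
\item $\CX_N$ depends only on the $V_n$ with $n>N$, and is a union of at most $CN$ intervals.
\item $\E|\CX_N|\le CN\exp(-N^\alpha)$ for large $N$.
\item If $|E|\le U+2$ and $E$ lies in only finitely many of the sets $\CR_N\cup\CX_N$, then every polynomially bounded solution is $O(\exp(-n^\alpha/5))$.
\end{enumerate}
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:X})
Put $t=\exp(N^\alpha)$. Let $\CX_N$ consist of those $E\in[-U-2,U+2]\setminus\CR_N$ which are within $1/t$ of an eigenvalue of $H_{(N,2N]}$, $H_{(4N,5N]}$ or $H_{(N,5N]}$, or for which $\min\{\|T_{N,2N}\|,\|T_{4N,5N}\|\}\le t^4$. The boundary points of this set are roots of polynomials of total degree $O(N)$, which gives (i). By Theorem \ref{theorem:ball},
$$\E|\CX_N|\le CN/t+Ct^4\exp(-cN^{\alpha+\delta}),$$
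which gives (ii).

Let $|E|\le U+2$ with $E\notin\CR_N\cup\CX_N$, and let $T$ be the transfer matrix across one of the windows. Up to sign, $1/T_{11}$, $T_{12}/T_{11}$ and $T_{21}/T_{11}$ are entries of the resolvent of that window, so they are at most $t$ in modulus. As $\det T=1$, we get $\|T\|\le5t^2|T_{11}|$. Thus the corner entry $\pm1/T_{11}$ has modulus at most $5t^{-2}$.

Let $G$ be the resolvent of $H_{(N,5N]}$ and let $2N<n\le4N$. By the resolvent identity, each of $G(n,N+1)$ and $G(n,5N)$ is, up to sign, an entry of $G$ times such a corner entry. Hence every solution satisfies
$$|\psi(n)|\le5t^{-1}\big(|\psi(N)|+|\psi(5N+1)|\big),$$
and (iii) follows.
\end{proof}

Now let $V_x$ have an absolutely continuous distribution. The set $B=\limsup_N(\CR_N\cup\CX_N)$ does not depend on $V_x$, and it is almost surely Lebesgue null by \eqref{eqn:RN} and (ii). Spectral averaging \cite{SW} states that the integral of the spectral measure at $\delta_x$ over all real values of $V_x$ is Lebesgue measure. So almost surely $\int_Bu(x;E)^2d\mu(E)=0$. As $u(x;\cdot)$ is a non-zero polynomial, the restriction of $\mu$ to $B$ is carried by a finite set. For $\mu$-almost every $E\notin B$, part (iii) shows that $u\in\ell^2$, so $E$ is an eigenvalue. This proves Theorem \ref{theorem:density}.

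\section{Proof of Theorem \ref{theorem:main:loc}: first step}\label{section:1}

The goal of this section is the following estimate. Unlike in Theorem \ref{theorem:ball}, the size of the $S_j$ affects only the scale, and not the probability.

\begin{theorem}[anti-concentration near resonances]\label{theorem:wegner}
There are integers $C_1,C_2$, depending only on $U,\gamma$, such that the following holds for all large integers $K$. Put $J=K^{C_1}$ and $M=x_{J+1}$. Assume that $|E|\le U+2$, that $x_1\le R$, and that
$$x_{j+1}-x_j\le R,\qquad |S_j(E)|\ge e^{-R}\qquad(1\le j\le J).$$
Then with $\eta=e^{-C_2KR}$, and for any fixed values of the $V_n$ with $n>M$,
$$\E\,\mu([E-\eta,E+\eta])\le CMe^{-cK}.$$
\end{theorem}

We first show that short words in two small shears reach many scales. From now on a {\it cone of angle $\theta$} is the union of the lines through the origin whose directions lie in an arc of length $\theta$.

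\begin{lemma}\label{lemma:words}
There is an absolute integer $C_*$ such that the following holds for large $K$ and $0<\lambda\le K^{-C_*}$. There is a random word $W$, of length at most $K^{C_*}$ in $Y_\pm(\lambda)$ and their inverses, such that $\P(Wv\in\CC)\le2^{-K}$ for every $v\ne0$ and every cone $\CC$ of angle $\lambda^{2K}$.
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:words})
Let $X_0=[X_+,X_-]$, so that $[X_0,X_+]=2X_+$ and $[X_-,X_0]=2X_-$. Put $d_k=2^{\lfloor(k-1)/2\rfloor}\lambda^k$. For $k\le2K$ we construct words
$$w_k^\pm=I+d_k(X_\pm+Z_k^\pm)\quad(k\mbox{ odd}),\qquad w_k^0=I+d_k(X_0+Z_k^0)\quad(k\mbox{ even}),$$
whose error terms $Z_k$ have norm at most $\rho_k$. Start with $w_1^\pm=Y_\pm(\lambda)$ and $\rho_1=0$. For $k\ge2$ write $k=l+l'$, where $l,l'\le3k/4$ are not both even, and take the group commutator which corresponds to the appropriate bracket above. From
$$gg'g^{-1}g'^{-1}=I+[g-I,g'-I]\,g^{-1}g'^{-1}$$
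we see that $\rho_k=O(\rho_l+\rho_{l'}+\lambda)$, as long as $\rho_l,\rho_{l'}\le1$. The recursion has depth $O(\log K)$. So the words have length $K^{O(1)}$ and $\rho_k\le K^{O(1)}\lambda$, which is less than $1/100$ if $C_*$ is large.

Let $W=W_+W_-$, where $W_\pm$ is a uniformly random subproduct of $w_1^\pm w_3^\pm\cdots w_{2K-1}^\pm$ and the two factors are independent. All these subproducts are $I+O(\lambda)$. Suppose that two choices of $W_+$ first differ at the index $k$. Since $d_{k+2}=2\lambda^2d_k$, they have the form $Pw_k^+Q$ and $PQ'$ with $Q,Q'=I+O(\lambda^2d_k)$. They therefore send a unit vector $v$ with $|v_2|\ge1/2$ to directions which are at least $d_k/10>2\lambda^{2K}$ apart. The same holds for $W_-$ when $|v_1|\ge1/2$.

If $|v_2|\ge|v_1|$, condition on $W_-$ and apply this to the direction of $W_-v$. Otherwise condition on $W_+$, and note that $W_+^{-1}\CC$ has angle at most $2\lambda^{2K}$. In either case at most one of the remaining $2^K$ choices has $Wv\in\CC$.
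\end{proof}

We turn to Theorem \ref{theorem:wegner}. Fix the $V_n$ with $n>M$ and put $x_0=0$. We search for non-resonant pairs of active sites in {\it rounds}, the first of which starts at the index $i=1$. In a round starting at $i$ we test, for $l=i+2,i+3,\dots$ in turn, whether
\begin{enumerate}[(a)]
\item $|S(x_{i+1},x_l)|\ge1$, or
\item $|S(x_i,x_l)|\ge1$ whatever value in $[-U,U]$ is given to $V_{x_{i+1}}$.
\end{enumerate}
At the first success we {\it mark} the pair $x_{i+1},x_l$ if (a) holds, and the pair $x_i,x_l$ otherwise. The next round starts at $l+1$. We stop after $K$ completed rounds, or when an index larger than $J+1$ would be needed. Let $b$ be the last marked site in the first case, and let $b=M$ in the second.

The tests of a round only read the potential strictly between $x_{i+1}$ and $x_l$, so they never read a marked site. Thus, given the marked pairs and all unmarked values, the marked values are independent and have their original distributions.

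\begin{claim}\label{claim:norm}
There is $C_0=C_0(U)$ such that $\|T_{0,n}\|\le e^D$ for all $n\le b$, where $D:=C_0KR$.
\end{claim}

\begin{proof}(of Claim \ref{claim:norm})
There are at most $K$ rounds. So it suffices to bound by $e^{CR}$ the transfer matrices within the range $[x_{i-1},x_l]$ of one round, where $l=J+1$ if the round is not completed. This is trivial if $l\le i+1$, so assume $l\ge i+2$.

The solutions $S(x_i,\cdot)$ and $S(x_{i+1},\cdot)$ have Wronskian $\pm S_i$, of modulus at least $e^{-R}$. For $i+2\le k<l$, the number $S(x_i,x_k)$ is an affine function of $V_{x_{i+1}}$ with slope $-S_iS(x_{i+1},x_k)$. As both tests failed at $k$,
$$|S(x_{i+1},x_k)|<1,\qquad|S(x_i,x_k)|\le1+2U|S_i|.$$
Hence both solutions are at most $e^{CR}$ in modulus at $x_i,\dots,x_{l-1}$. Any solution satisfies
$$|\psi(x_{j+1})-S_j\psi(x_j+1)|\le e^{CR}|\psi(x_j)|.$$
Since $|S_j|\ge e^{-R}$, its values at $x_j$ and $x_{j+1}$ control it within distance $2R+1$ of $x_j$, up to a factor $e^{CR}$. So the fundamental matrix formed by our two solutions, and its inverse, have norm at most $e^{CR}$ throughout the round.
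\end{proof}

Let $\theta=e^{-C_3KR}$, where $C_3$ is large in terms of $C_0,U,\gamma$. We follow the images of the thin rectangle
$$\Sigma:=[1,2]\times[-\theta,\theta].$$
Suppose that $K$ rounds are completed, and condition on the marked pairs and all unmarked values. Then \eqref{eqn:gap} applies to each marked pair and gives, for the conditional expectation,
\begin{equation}\label{eqn:spread}
\|\E1_{T_{0,b}\Sigma}\|^2\le e^{-cK}|\Sigma|.
\end{equation}
For the other case we do not condition on the rounds. Let $\CA_n$ be the event that $\|T_{0,k}\|\le e^D$ for all $k\le n$, and put $F_n=\E(1_{\CA_n}1_{T_{0,n}\Sigma})$.

\begin{claim}\label{claim:flat}
If $C_1=2C_*+2$, then $\|F_M\|^2\le4\cdot2^{-K}|\Sigma|$.
\end{claim}

\begin{proof}(of Claim \ref{claim:flat})
For $k\le n$ we have $0\le F_n\le\E\pi(T_{k,n})F_k$ pointwise, so $\|F_n\|$ is non-increasing. Assume that the claim fails, and let $x=x_j$, $y=x_{j+1}$ with $j\le J$. Apply Lemma \ref{lemma:gap} with $\lambda=|S_j|$ and $f_0=\pi(h)F_{x-1}$, where $h$ is as in \eqref{eqn:normal}. Note that $\|h\|\le e^{CR}$ and $\|f_1\|\ge\|f_2\|\ge\|F_y\|\ge\|F_M\|$. We show that
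\begin{equation}\label{eqn:decrement}
\Delta\ge cK^{-2C_*}\|f_1\|^2.
\end{equation}

Let $\lambda'=\lambda\sqrt{st}$. If $\lambda'>K^{-C_*}$, then \eqref{eqn:decrement} follows from Lemma \ref{lemma:gap}(ii). Otherwise make the bounded diagonal change of coordinates in $\Sl_2(\R)$ which turns $Y_+(\lambda s),Y_-(\lambda t)$ into $Y_\pm(\lambda')$, and take $W$ from Lemma \ref{lemma:words}. The function $f_1$ is a mixture, of total weight at most one, of functions $1_{g\Sigma}$ with $\|g\|\le e^{D+CR}$. Each $g\Sigma$ lies in a cone of angle $C\theta\|g\|^2$. This is at most $\lambda'^{2K}$ by the choice of $C_3$, since $\lambda'\ge\gamma e^{-R}$. Therefore $\E(f_1\circ W)\le2^{-K}$ pointwise. The integral of this function is at most $|\Sigma|$, so
$$\|\E(f_1\circ W)\|^2\le2^{-K}|\Sigma|\le\tfrac14\|f_1\|^2.$$
Thus some value of $W$ moves $f_1$ by at least $\|f_1\|/2$, and Lemma \ref{lemma:gap}(i) gives \eqref{eqn:decrement}.

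It follows that $(1+cK^{-2C_*})\|F_y\|^2\le\|F_{x-1}\|^2$. Using this for all odd $j\le J$ we get $\|F_M\|^2\le e^{-cK^2}|\Sigma|$, which is a contradiction for large $K$.
\end{proof}

\begin{proof}(of Theorem \ref{theorem:wegner})
It is enough to bound by $CMe^{-cK}$ the probability of the event that $\mu([E-\eta,E+\eta])>2e^{-K}$. Let $G=(H-E-i\eta)^{-1}$. On this event $\eta|G(1,1)|>e^{-K}$. The square summable solution $\phi$ at energy $E+i\eta$ with $\phi(1)=1$ is given by $\phi(n)=G(n,1)/G(1,1)$ and $\phi(0)=-1/G(1,1)$. Hence $|\phi(0)|\le\eta e^K$, and $|\phi(n)|\le e^K$ for $n\ge1$. The vectors $\Phi_n=(\phi(n+1),\phi(n))$ satisfy $\Phi_n=g_n\Phi_{n-1}+i\eta\phi(n)e_1$. Put $v_0=T_{0,b}e_1$. By Claim \ref{claim:norm},
$$|\Phi_b-v_0|\le(M+1)\eta e^{2D+K}\le\theta e^{-D}/2,$$
provided $C_2$ is large; here we used $M\le(J+1)R$.

The vector $\Phi_b$ is a multiple of a unit vector of $\C^2$ determined by the $V_n$ with $n>b$. Normalizing the larger of its real and imaginary parts, we obtain a unit vector $\xi\in\R^2$, determined by the same variables, such that $|\det(v_0,\xi)|\le\theta e^{-D}$.

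Let $v\in T_{0,b}\Sigma$. Then $|v_0|/2\le|v|\le3|v_0|$ and $|\det(v_0,v)|\le\theta$. As $|v_0|\le e^D$, it follows that $v$ belongs to
$$\Sigma':=\big\{v:\ e^{-CM}\le|v|\le e^{CM},\ |v|^2|\sin\angle(v,\xi)|\le12\theta\big\}.$$
Polar coordinates give $|\Sigma'|\le CM|\Sigma|$. We have shown that our event implies $T_{0,b}\Sigma\subset\Sigma'$.

If $K$ rounds are completed, then $\Sigma'$ is fixed under the conditioning used in \eqref{eqn:spread}. The conditional probability of $T_{0,b}\Sigma\subset\Sigma'$ is then at most
$$|\Sigma|^{-1}\big\langle\E1_{T_{0,b}\Sigma},1_{\Sigma'}\big\rangle\le C\sqrt M\,e^{-cK}.$$
Otherwise $b=M$, the set $\Sigma'$ is determined by the values fixed at the outset, and $\CA_M$ holds by Claim \ref{claim:norm}. This case contributes at most $|\Sigma|^{-1}\langle F_M,1_{\Sigma'}\rangle$, which obeys the same bound by Claim \ref{claim:flat}.
\end{proof}

\section{Proof of Theorem \ref{theorem:main:loc}: second step}\label{section:2}

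Assume \eqref{eqn:beta}. Then $x_{J+1}\le J^2$ for large $J$, and the largest of the first $J$ gaps is $J^{o(1)}$. Let $\CZ_J$ be the set of zeros of $S_1\cdots S_J$, let $\CZ=\bigcup_J\CZ_J$, and define
$$\Lambda_J(E):=\max\{0,-\log\dist(E,\CZ_J)\}.$$
Outside the countable set $\CZ$ these numbers are finite, but a priori they may grow arbitrarily fast. Let $\CG_m$ be the deterministic set of $E\in[-U-2,U+2]$ such that
$$\Lambda_J(E)\le(\log J)^{4C_1+3}\quad\mbox{for all } J\ge m.$$

\begin{lemma}\label{lemma:bootstrap}
Almost surely, $\mu$ is carried by $\CZ\cup\bigcup_m\CG_m$.
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:bootstrap})
It suffices to prove this for $\bar\mu=\E\mu$. For large $J$ put $K=\lceil\log^2J\rceil$ and $J'=K^{C_1}$. Around each $\zeta\in\CZ_J\setminus\CZ_{J'}$ take the closed interval of radius
$$\exp\big(-C_2K(\Lambda_{J'}(\zeta)+J'^2)\big).$$
By \eqref{eqn:dist}, Theorem \ref{theorem:wegner} applies at $\zeta$, with $J'$ in place of $J$ and $R=\Lambda_{J'}(\zeta)+J'^2$. Since $\#\CZ_J\le J^2$, the union of these intervals has $\bar\mu$-measure at most $CJ^2J'^2e^{-cK}$, which is summable in $J$. So $\bar\mu$-almost every $E$ avoids them for all large $J$.

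Fix such an $E\notin\CZ$. We claim that for large $J$,
\begin{equation}\label{eqn:recursion}
\Lambda_J(E)\le C_2K\big(\Lambda_{J'}(E)+1+J'^2\big).
\end{equation}
We may assume that $\CZ_J$ is not empty; let $\zeta$ be its nearest point to $E$. If $|E-\zeta|\ge\frac12e^{-\Lambda_{J'}(E)}$, then \eqref{eqn:recursion} is immediate. Otherwise $\Lambda_{J'}(\zeta)\le\Lambda_{J'}(E)+1$, and \eqref{eqn:recursion} holds because $E$ avoids the interval around $\zeta$.

As $K$ and $J'$ are polylogarithmic in $J$, induction on \eqref{eqn:recursion} gives $\Lambda_J(E)=O_E(J)$. Inserting this on the right side gives $\Lambda_J(E)=O_E((\log J)^{4C_1+2})$. Hence $E\in\CG_m$ for some $m$.
\end{proof}

\begin{lemma}\label{lemma:modulus}
Let $0<\beta'<1$ and $m$ be given, and let $D$ be sufficiently large. For every interval $I$ of length at most $e^{-D}$, and any fixed values of the $V_n$ with $n>D^{3C_1}$,
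$$\E\,\mu(I\cap\CG_m)\le\exp(-D^{\beta'}).$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:modulus})
We may assume that there is a point $E\in I\cap\CG_m$. Take $K=\lceil D^{(1+\beta')/2}\rceil$. By \eqref{eqn:dist}, the hypotheses of Theorem \ref{theorem:wegner} hold at $E$ with $R=D^{o(1)}$, uniformly on $\CG_m$. Then $C_2KR\le D$, so that $I\subset[E-\eta,E+\eta]$. Also $M\le D^{3C_1}$ and $CMe^{-cK}\le\exp(-D^{\beta'})$.
\end{proof}

\section{Proof of Theorem \ref{theorem:main:loc}: third step}\label{section:3}

Fix $0<\alpha<\eps<1$ and $\beta<\beta'<1$. Condition \eqref{eqn:beta} implies \eqref{eqn:sparse}, so the sets $\CR_N$ and $\CX_N$ are available. We show that for each $m$,
\begin{equation}\label{eqn:sum}
\sum_N\E\,\mu\big((\CR_N\cup\CX_N)\cap\CG_m\big)<\infty,
\end{equation}
where as before $N$ runs over large powers of two.

Consider a window containing $k$ pairs $x_j,x_{j+1}$. Each of the corresponding $S_j$ has at most $d:=\exp((\log5N)^\beta)$ zeros. By \eqref{eqn:dist}, an energy which lies in $\CR_N$ because of this window is at distance less than $N^{-\delta}$ from at least $k/2$ of these zeros, counted with multiplicity. A $2N^{-\delta}$-separated set of such energies therefore has at most $2d$ elements. So $\CR_N$ is covered by at most $4d$ intervals of length $4N^{-\delta}$, and Lemma \ref{lemma:modulus} gives
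$$\E\,\mu(\CR_N\cap\CG_m)\le4\exp\Big((\log5N)^\beta-\big(\tfrac\delta2\log N\big)^{\beta'}\Big).$$
This is summable because $\beta'>\beta$.

Next condition on the $V_n$ with $n>N$, which fixes $\CX_N$. By Lemma \ref{lemma:X}, outside an event of probability at most $CN\exp(-N^\alpha/2)$ this set consists of at most $CN$ intervals of length at most $\exp(-N^\alpha/2)$. Apply Lemma \ref{lemma:modulus} to each of them with $D=N^{c_0}$, where $c_0=\min\{\alpha/2,1/(3C_1)\}$. We get
$$\E\,\mu(\CX_N\cap\CG_m)\le CN\exp(-N^\alpha/2)+CN\exp(-N^{c_0\beta'}),$$
and \eqref{eqn:sum} follows.

By \eqref{eqn:sum} and Lemma \ref{lemma:bootstrap}, almost surely $\mu$-almost every $E\notin\CZ$ lies in only finitely many of the sets $\CR_N\cup\CX_N$. Lemma \ref{lemma:X}(iii) then gives $u(n;E)=O(\exp(-n^\alpha/5))$ for $\mu$-almost every $E\notin\CZ$, so these energies are eigenvalues. As $\CZ$ is countable, $\mu$ is pure point. Every eigenvalue is an atom of $\mu$, so the decay bound holds for all eigenvalues outside $\CZ$. Letting $\alpha$ tend to one along a sequence completes the proof of Theorem \ref{theorem:main:loc}.

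\section{Screening an active site}\label{section:screen}

In the last two sections all constants are absolute unless indicated. For $E\in I_0$ and a real solution $\psi$ put
$$Q(n):=\psi(n+1)^2-E\psi(n+1)\psi(n)+\psi(n)^2.$$
This is comparable to $\psi(n+1)^2+\psi(n)^2$, and $Q(n)=Q(n-1)$ whenever $V_n=0$.

\begin{lemma}[screens]\label{lemma:screen}
There is an integer $B\ge1$ such that the following holds for all large integers $L$. Put $p=L^B$, and let $Z$ be any set of at most $L$ real numbers. Then there are values $V_n\in[-1,1]$, $1\le|n|\le p$, such that for every $V_0\in[-10,10]$, every $E\in I_0$ with $\dist(E,Z)\le L^{-B}$, and every real solution,
$$Q(p)=\big(1+O(1/L)\big)Q(-p-1).$$
\end{lemma}

We recall some facts from \cite[Chapters 1--3]{Si}. Integrals below are over the unit circle with normalized arc length. Let $F$ be analytic near the closed unit disc, with real Taylor coefficients, $F(0)=1$ and $\Re F>0$. The orthonormal polynomials for the weight $w=\Re F$ satisfy the Szeg\H{o} recursion
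\begin{equation}\label{eqn:szego}
\varphi_{n+1}=(1-\alpha_n^2)^{-1/2}(z\varphi_n-\alpha_n\varphi_n^*),\qquad\varphi_0=1,
\end{equation}
where $\alpha_n\in(-1,1)$ and $\varphi_n^*=z^n\overline{\varphi_n}$ on the circle. The polynomials $\tilde\varphi_n$ associated with $1/F$ satisfy the same recursion with $-\alpha_n$. With $k_n=\prod_{j<n}(1-\alpha_j^2)^{-1/2}$, the polynomial $k_n\varphi_n^*$ is the reproducing kernel at $0$ for polynomials of degree at most $n$ in $L^2(w)$.

\begin{proof}(of Lemma \ref{lemma:screen})
We may assume that $Z$ is a non-empty subset of $I_0$. Write energies as $E=2\cos\kappa$ with $0<\kappa<\pi/2$. Let $z_1,\dots,z_m$, $m\le2L$, be the points $e^{\pm2i\kappa}$ with $2\cos\kappa\in Z$; they satisfy $|z_a-1|\le0.88$. Put
$$\eta=L^{3-B},\qquad\eta'=L^{1-B},\qquad\Omega=\{z:|z|\le1+\eta'/2\}.$$
In what follows the exponent in $L^C$ never depends on $B$. We choose $B$ large, and then $L$ large.

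{\it A function which peaks at the $z_a$.} Let
$$P(z)=\sum_{a=1}^m\frac{\eta}{1+\eta'-z\bar z_a},\qquad h=\frac P{1+P}.$$
Each term of $P$ has positive real part on $\Omega$, so $|h|\le\min\{1,|P|\}$ there. On the circle $|P(z)|\le m\eta/\min_a|z-z_a|$, whence $\int|h|^2\le Cm^2\eta$. If $|z|=1$ and $|z-z_a|\le\eta'$, then $\Re P(z)\ge L^2/4$, and so $|1-h(z)|\le4L^{-2}$.

Let $q$ be a Taylor polynomial of $z^{-1/2}$ at $1$, of degree $O(\log L)$, with error at most $L^{-2}$ for $|z-1|\le0.95$. Then $|q|\le L^C$ on $\Omega$. Define
$$f(z)=(1-1/L)\,z\,q(z)h(z).$$
This function has real Taylor coefficients and $f(0)=0$. On the part of $\Omega$ where $|z-1|>0.95$ we have $|f|\le L^C\eta\le1/2$. On the rest of $\Omega$ we have $|zq(z)|\le|z|^{1/2}+2L^{-2}$. Hence
\begin{equation}\label{eqn:f}
|f|\le1-\frac1{2L}\ \mbox{ on }\Omega,\qquad\int|f|^2\le L^C\eta.
\end{equation}
Moreover, at the energies considered in the lemma,
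\begin{equation}\label{eqn:peak}
e^{-i\kappa}f(e^{2i\kappa})=1-1/L+O(L^{-2}).
\end{equation}

{\it The orthogonal polynomials.} Take $F=(1+f)/(1-f)$, so that $1/(4L)\le\Re F\le|F|\le4L$ on $\Omega$. Let $g$ be the outer function with $|g|^2=1/w$ and $g(0)>0$. The identity
$$g(z)g(1/z)=\frac2{F(z)+F(1/z)}$$
extends $g$ analytically to $\Omega$, with $|g|\le L^C$. By \eqref{eqn:f},
$$\log g(0)^2=-\int\log w=-\int\log(1-|f|^2)\le L^C\eta.$$
The function $g(0)g$ reproduces the value at $0$ of every polynomial in $L^2(w)$. So its projection onto the polynomials of degree at most $n$ is $k_n\varphi_n^*$. In particular $1\le k_n\le g(0)$, and
\begin{equation}\label{eqn:alpha}
\sum_n\alpha_n^2\le L^C\eta,\qquad\|k_n\varphi_n^*-1\|_{L^2(w)}^2=k_n^2-1\le L^C\eta.
\end{equation}
On the circle, a polynomial of degree at most $p$ is bounded by $\sqrt{4L(p+1)}$ times its $L^2(w)$ norm. Since $p\eta=L^3$, this gives $|\varphi_n|\le L^C$ for all $n\le p$.

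Since $p\eta'=L$, the Taylor polynomial $g_p$ of degree $p$ is within $e^{-L/3}$ of $g$ on the circle. By the projection property, $g(0)-k_p$ and $\|k_p\varphi_p^*-g(0)g_p\|_{L^2(w)}$ are then $O(e^{-L/3})$. The same argument applies to $-f$, for which the outer function is $Fg$. Altogether, on the circle,
\begin{equation}\label{eqn:poly}
|\varphi_n|,|\tilde\varphi_n|\le L^C\quad(n\le p),\qquad|\varphi_p^*-g|+|\tilde\varphi_p^*-Fg|\le e^{-L/4}.
\end{equation}

{\it The potential.} Put $\beta_n=\alpha_n$ for $0\le n<p$ and $\beta_p=0$, and define
$$V_n=V_{-n}=\beta_{n-1}-\beta_n\qquad(1\le n\le p).$$
These values lie in $[-1,1]$ by \eqref{eqn:alpha}. (A related link between potentials and the recursion \eqref{eqn:szego} is used in \cite{DK}.) For a real solution and $0\le n\le p$ set
$$\zeta_n=\frac{\psi(n+1)-(\cos\kappa+\beta_n)\psi(n)}{\sin\kappa}+i\psi(n).$$
Then $Q(p)=|\zeta_p|^2\sin^2\kappa$, and substitution in the equation at the site $n+1$ gives
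$$\zeta_{n+1}=e^{i\kappa}\zeta_n-\alpha_n\bar\zeta_n-\frac{\alpha_n^2}{\sin\kappa}\Im\zeta_n\qquad(0\le n<p).$$
We compare this with the real-linear recursion of determinant one
$$\zeta'_{n+1}=(1-\alpha_n^2)^{-1/2}\big(e^{i\kappa}\zeta'_n-\alpha_n\overline{\zeta'_n}\big),\qquad\zeta_0'=\zeta_0.$$
Write $\zeta_0=e^{i\kappa/2}(s+it)$ with $s,t$ real, and evaluate all functions at $z=e^{2i\kappa}$. By \eqref{eqn:szego},
$$\zeta'_n=e^{i\kappa/2-in\kappa}(s\varphi_n+it\tilde\varphi_n).$$
By \eqref{eqn:poly}, the second recursion has propagators of norm at most $L^C$ between any two times in $[0,p]$. The $n$-th steps of the two recursions differ by $O(\alpha_n^2)$. So \eqref{eqn:alpha} and Gronwall's inequality give, for $B$ large,
$$|\zeta_p-\zeta'_p|\le L^C\eta|\zeta_0|\le L^{-2}|\zeta_0|.$$
Also by \eqref{eqn:poly}, $|\zeta'_p|=|s\varphi_p^*-it\tilde\varphi_p^*|$ is within $e^{-L/4}|\zeta_0|$ of
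$$|g|\,|s-itF|=\frac{|\bar\zeta_0-e^{-i\kappa}f\zeta_0|}{\sqrt{1-|f|^2}}.$$
By \eqref{eqn:peak}, the square of the last quantity is
$$\big(1+O(1/L)\big)\Big(\frac{(\Re\zeta_0)^2}{2L}+2L(\Im\zeta_0)^2\Big).$$
The errors above change this only by a factor $1+O(1/L)$, and so does altering $\Re\zeta_0$ by $O(|\Im\zeta_0|)$. Therefore
\begin{equation}\label{eqn:half}
Q(p)=\big(1+O(1/L)\big)\Big(\frac{\psi(1)^2}{2L}+2L\sin^2\kappa\,\psi(0)^2\Big).
\end{equation}
By symmetry the same formula holds for $Q(-p-1)$, with $\psi(-1)$ in place of $\psi(1)$. The value $V_0$ enters only through
$$\psi(1)+\psi(-1)=(E-V_0)\psi(0)=O(|\psi(0)|).$$
Such a difference again changes the right side of \eqref{eqn:half} only by a factor $1+O(1/L)$, which proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{theorem:main:sc}}\label{section:sc}

Let $A_0=60B$. We define the background successively on intervals with endpoints $0=a_1<b_1<a_2<b_2<\cdots$. Given $a_k$, choose an integer $j_k\ge e^{a_k}$, large enough for the estimates below and for the gap hypothesis to hold from $j_k-1$ on. Put
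$$b_k=\Big\lfloor\frac{x_{j_k-1}+x_{j_k}}2\Big\rfloor,\qquad j'_k=\big\lfloor e^{b_k/(10B)}\big\rfloor,\qquad a_{k+1}=\Big\lfloor\frac{x_{j'_k}+x_{j'_k+1}}2\Big\rfloor.$$
Note that $j'_k>j_k$, because $b_k\ge j_k-1$. On the {\it barrier} $(a_k,b_k]$ let the background equal $10$.

The active sites in $(b_k,a_{k+1}]$ are the $x_j$ with $j_k\le j\le j'_k$. For these $j$ put $y_j=\lceil4B\log j\rceil$, so that
$$2a_k\le y_j\le b_k/2.$$
The background on $[1,y_j]$ has already been defined. Let $Z_j$ be the set of all eigenvalues of $H_{[1,y_j]}$, over all choices of signs. There are $O(\sqrt{y_j})$ active sites in $[1,y_j]$, and so
$$\#Z_j\le y_j2^{O(\sqrt{y_j})}\le j^2.$$
Around $x_j$ place the screen of Lemma \ref{lemma:screen} with $L=j^2$ and $Z=Z_j$. Its radius is $j^{2B}$, so the screens are disjoint and lie in $(b_k,a_{k+1}]$. On the rest of this interval let the background be zero. This completes the construction.

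Fix any choice of signs. The potential vanishes on arbitrarily long intervals, so the spectrum contains $I_0$. For $E\in I_0$ we have $|V_n-E|\ge8$ at every site of a barrier, active or not. Hence $|u(n)|\le\frac14\max|u(n\pm1)|$ at these sites, and by iteration
\begin{equation}\label{eqn:barrier}
|u(y+1)|\le2^{-y}\max_{n\le b_k+1}|u(n)|\qquad(2a_k\le y\le b_k/2).
\end{equation}
On the other hand, using the restriction of $u$ to $[1,y]$ as a test vector and recalling that $u(1)=1$, we see that $H_{[1,y]}$ has an eigenvalue within $|u(y+1)|$ of $E$.

We first show that $\mu$ is singular on $I_0$. For $\mu$-almost every $E\in I_0$ we have $u(n)=O_E(n)$. Taking $y=\lfloor b_k/2\rfloor$, we find that for all large $k$ such an $E$ is within $2^{-y/2}$ of one of the $y$ eigenvalues of $H_{[1,y]}$. These energies form a Lebesgue null set.

Finally, suppose that $E\in I_0$ is an eigenvalue, so that $u\in\ell^2$. For large $k$ and all $j_k\le j\le j'_k$, \eqref{eqn:barrier} gives
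$$\dist(E,Z_j)\le\|u\|_\infty2^{-y_j}\le j^{-2B}.$$
Thus Lemma \ref{lemma:screen} applies at $E$ to every screen in $(b_k,a_{k+1}]$. The quantity $Q$ associated with $u$ changes by a factor $1+O(j^{-2})$ across the $j$-th screen, and it is constant between screens. Since each transfer matrix has determinant one and norm at most $13$, we conclude that
$$Q(n)\ge\tfrac12Q(b_k)\ge c\,13^{-2b_k}$$
at all sites between the last screen and $a_{k+1}$. There are at least $(j'_k)^{A_0}/3\ge c\,e^{6b_k}$ such sites. As $e^6>13^2$, letting $k\to\infty$ shows that $u\notin\ell^2$, a contradiction. So $H$ has no eigenvalue in $I_0$, and its spectrum there is purely singular continuous.

\end{document}
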